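# Exponential convergence of self-refining Metropolis and Langevin algorithms

Claude

*Autonomous unpublished manuscript*

A Metropolized discretization of the Langevin diffusion can fail to converge geometrically even though the diffusion converges exponentially fast. We construct reversible versions of the random walk Metropolis and Metropolis-adjusted Langevin algorithms which refine their step size where necessary, using a random number of evaluations of the target $\pi$ per iteration. Suppose that the diffusion has spectral gap $\lambda/2>0$. If $-\log\pi$ is a polynomial of degree $m$, both algorithms have spectral gap at least $c_m\min(1,h\lambda)$, whatever the nominal step size $h$, the dimension $d$ and the coefficients. For the random walk version the same bound holds, with a universal constant, for every positive log-concave density of finite Fisher information $\mathcal I$. With a target-dependent constant it holds whenever $\mathcal I<\infty$ and $\pi$ has no 'hidden spikes'.

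The stationary mean cost of an iteration depends only on average acceptance behaviour. It is $O(1+h\mathcal I)$ for the random walk version. For sparse polynomial models with bounded degree, coefficients, means and $1/\lambda$, the Langevin version uses $O(d^{1/3})$ evaluations per relaxation time. Some restriction on the target is unavoidable: in three dimensions, no black-box sampler of finite mean cost is exact and geometrically ergodic for all smooth targets with $\lambda>0$ and $\mathcal I<\infty$.

*Keywords:* adaptive step size; Fisher information; geometric ergodicity; Langevin diffusions; Markov chain Monte Carlo; Metropolis algorithms; optimal scaling; spectral gap

## 1. Discretizing the Langevin diffusion without losing its rate

### 1.1. WORST-CASE AND AVERAGE ACCEPTANCE

Roberts and Tweedie (1996a) showed that exponential convergence of the Langevin diffusion is easily lost in discretization. The unadjusted Euler scheme can be transient. The Metropolis-adjusted Langevin algorithm (MALA) is not geometrically ergodic, at any step size, when $-\log\pi$ is a polynomial of degree greater than two with positive definite leading part. They proposed truncating the drift, in the hope of combining the stability of the random walk algorithm with the speed of MALA in high dimensions.

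Truncation does cure many light-tailed examples (Atchadé 2006), but it leaves a more basic difficulty. The spectral gap of a Metropolis chain is limited by its *smallest* acceptance probability (Roberts and Tweedie 1996b). Its step size, on the other hand, is tuned by its *average* acceptance probability (Roberts *et al.* 1997; Roberts and Rosenthal 1998).

The two can be far apart. On a target with a narrowing ridge, every fixed step size is eventually too large. Even for the standard Gaussian target, MALA with step $h$ leaves the origin with probability $(1+h^2/4)^{-d/2}$. At the recommended $h=d^{-1/3}$ its gap is therefore at most $\exp(-cd^{1/3})$.

In this paper we construct algorithms whose spectral gap is governed by the diffusion, and whose cost is governed by the average acceptance behaviour.

### 1.2. THE LANGEVIN DIFFUSION

Throughout, $\pi\propto e^{-U}$ is a probability density on $\mathbb R^d$, and $U:\mathbb R^d\to\mathbb R$ is locally Lipschitz. We write

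$$
\lambda=\inf_g\frac{\int|\nabla g|^2\,d\pi}{\operatorname{Var}_\pi g},\qquad \mathcal I=\int|\nabla U|^2\,d\pi, \tag{1}
$$

where the infimum is over non-constant, bounded, locally Lipschitz functions.

For smooth $U$, the diffusion $d\mathbf L_t=d\mathbf W_t-\frac12\nabla U(\mathbf L_t)\,dt$ has spectral gap $\lambda/2$. By reversibility, it is exponentially ergodic from almost every starting point exactly when $\lambda>0$ (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). Sampled at intervals of length $h$, it has gap $1-e^{-h\lambda/2}$, which is of order $\min(1,h\lambda)$. This is the rate that we wish to keep.

### 1.3. TWO CLASSES OF TARGETS

#### 1.3.1. Polynomial potentials

The first class consists of the targets for which $U$ is a polynomial. We assume no convexity and no positive definiteness of the leading part, so that light tails and arbitrarily narrow curved ridges are allowed.

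#### 1.3.2. Targets without hidden spikes

Let $\xi\sim N(0,I_d)$, and let $S$ be independent of $\xi$ and uniform on $(3/4,1)$. We say that $\pi$ has *no hidden spikes* up to scale $h$, with constants $\delta\in(0,1/16]$ and $H\in[0,\infty)$, if for all $x\in\mathbb R^d$, $c\in\mathbb R$ and $0<t\le h$,

$$
\mathrm P\{c\le U(x+\sqrt{tS}\,\xi)\le c+4\}\ge1-\delta\quad\Longrightarrow\quad U(x)\ge c-H. \tag{2}
$$

In words, if the density looks flat on nearly all of a Gaussian cloud, then it is not enormously larger at the centre of the cloud. Convex and polynomial potentials have this property, as do many hierarchical models (Section 3.2).

### 1.4. THE SELF-REFINING ALGORITHMS

Let $q_t(x,\cdot)$ be the density of either the random walk proposal $N(x,tI_d)$ or the Langevin proposal $N(x-\frac t2\nabla U(x),tI_d)$. Its log acceptance ratio is

$$
\Delta_t(x,y)=\log\frac{\pi(y)q_t(y,x)}{\pi(x)q_t(x,y)}.
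$$

Fix $h>0$. For each *level* $k\ge0$, put $h_k=2^{-k}h$ and $\sigma_k=\sqrt{h_k}$. A *level-$k$ proposal* from $x$ is made by drawing $t$ uniformly from $(0,h_k)$ and then $y$ from $q_t(x,\cdot)$. Accepting it with probability $1\wedge e^{\Delta_t(x,y)}$ defines a $\pi$-reversible kernel $P_k$.

A *test* at $(x,k)$, for $k\ge1$, consists of two successive level-$k$ proposals $x\to z_1\to z_2$, with no accept/reject step. It *raises the alarm* if either log acceptance ratio exceeds 1 in absolute value. Let $a_k(x)$ be the probability of an alarm, and set $a_0\equiv1$.

The *ladder chain* moves from $(x,k)$ as follows.

1. Choose a candidate. With probability $1/2$ it is $(x,k+1)$. With probability $1/4$ it is $(x,\max(k-1,0))$. With probability $1/4$ it is $(y,k)$, where $y\sim P_k(x,\cdot)$.
2. Move to the candidate if it is at level 0, or if a fresh test at the candidate raises the alarm. Otherwise stay at $(x,k)$.

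One iteration of the *self-refining algorithm* starts the ladder chain at $(x,0)$ and stops after the first move that ends at level 0. Let $K(x,\cdot)$ be the law of the final position. We write $K_{\rm R}$ and $K_{\rm L}$ for the random walk and Langevin versions.

The only parameter is $h$. Each ladder move needs at most three new evaluations of $U$, and also of $\nabla U$ in the Langevin version. Let $\operatorname{Cost}(K)$ be the mean number of moves in an iteration started from $\pi$, and let

$$
\operatorname{Gap}(K)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad \mathcal E(f)=\int f\,(f-Kf)\,d\pi .
$$

### 1.5. RESULTS AND EARLIER WORK

Assume that $\lambda>0$. We prove

$$
\operatorname{Gap}(K)\ge c\min(1,h\lambda)
$$

for $K_{\rm R}$ when $\mathcal I<\infty$ and (2) holds (Theorem 3.1), and for $K_{\rm L}$ when $U$ is a polynomial (Theorem 4.1). The constant depends only on $(\delta,H)$ in the first case and only on the degree in the second.

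For suitable $h$, the ratio $\operatorname{Cost}/\operatorname{Gap}$ is then $O(\mathcal I/\lambda)$ for $K_{\rm R}$ on convex potentials and on polynomials of fixed degree. It is $O(d^{1/3})$ for $K_{\rm L}$ on the sparse models of Theorem 4.2. Theorem 5.1 shows that no choice of black-box algorithm allows (2) simply to be dropped.

The closest quantitative results make global assumptions on the target. For $\alpha$-strongly convex $U$ with $L$-Lipschitz gradient, Andrieu *et al.* (2024) obtain relaxation time $O(Ld/\alpha)$ for the random walk algorithm. In that setting $\mathcal I/\lambda\le Ld/\alpha$. Under the same assumptions, Qin (2026) obtains $L\sqrt d/\alpha$, up to logarithms, for MALA with a uniformly randomized step. Power (2026) studies the random walk algorithm for steep potentials, and Grazzi *et al.* (2026) study randomized steps in general. The exponent $1/3$ comes from the stationary diffusion limit of Roberts and Rosenthal (1998) for product targets, which does not give a spectral gap.

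Local choice of the step size appears in delayed rejection (Tierney and Mira 1999) and in the samplers of Biron-Lattes *et al.* (2024) and Bou-Rabee *et al.* (2025). We know of no comparable gap bound for these methods.

Several of our ingredients are borrowed. The ladder is a form of simulated tempering (Marinari and Parisi 1992), with step sizes in place of temperatures. Its unknown weights are handled by tossing coins, as in Gonçalves *et al.* (2017). Separating a gap estimate from an average waiting time is the idea behind the speedy walk of Kannan *et al.* (1997). Smoothing a test function to transfer a Poincaré inequality to a Markov chain is also the method of arXiv:2612.42881.

## 2. Exponential convergence of self-refining chains

### 2.1. INVARIANCE AND COST

Let $X\sim\pi$ and $Y\sim q_t(X,\cdot)$. Write $\Delta_t=\Delta_t(X,Y)$, and put

$$
\varepsilon(t)=\mathrm P(|\Delta_t|>1).
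$$

Interchanging $x$ and $y$ shows that, for Borel $B\subset\mathbb R$,

$$
\mathrm P(-\Delta_t\in B)=\mathrm E[e^{\Delta_t};\Delta_t\in B]. \tag{3}
$$

In particular, $\varepsilon(t)$ is at most $(e+1)/(e-1)$ times the stationary rejection rate of the ordinary algorithm with step $t$.

**Theorem 2.1.** *Suppose that $\int_0^h\varepsilon(t)t^{-2}dt<\infty$. Then an iteration terminates almost surely from almost every starting point, $K$ is $\pi$-reversible, and*

$$
\operatorname{Cost}(K)\le1+5h\int_0^h\frac{\varepsilon(t)}{t^2}\,dt. \tag{4}
$$

*Proof.* The candidate kernel in step 1 is reversible for the measure $2^k\pi(dx)$. A candidate $(y,j)$ is accepted with probability $a_j(y)$. Hence the ladder chain is reversible for

$$
\mu(dx,k)=2^ka_k(x)\pi(dx),
$$

whose restriction to level 0 is $\pi$.

When $|\Delta_t(x,z)|\le1$ we have $\pi(x)q_t(x,z)\le e\,\pi(z)q_t(z,x)$. Thus, in a test started from $\pi$, the law of $z_1$ restricted to the event that the first proposal raises no alarm is at most $e\pi$. It follows that

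$$
\int a_k\,d\pi\le\frac{1+e}{h_k}\int_0^{h_k}\varepsilon(t)\,dt,\qquad k\ge1.
$$

The sum of $4^k$ over those $k\ge1$ with $2^k\le h/t$ is at most $\frac43(h/t)^2$, and $\frac43(1+e)<5$. So the total mass of $\mu$ is at most the right-hand side of (4).

By Kac's formula, this mass bounds the mean return time to level 0 from $\pi$. Reversing the excursions from level 0 shows that $\pi(dx)K(x,dy)$ is symmetric. □

Since $K\ge\frac14P_0$, the chain is irreducible. Since $K(x,\{x\})\ge1/4$, its spectrum lies in $[-1/2,1]$. A positive gap therefore gives geometric ergodicity from almost every starting point (Roberts and Tweedie 2001).

It also gives a central limit theorem for every $f\in L^2(\pi)$, with asymptotic variance at most $2\operatorname{Var}_\pi f/\operatorname{Gap}(K)$ (Kipnis and Varadhan 1986). Thus $\operatorname{Cost}/\operatorname{Gap}$ bounds, up to a constant, the long-run work per effective sample, simultaneously for all such $f$.

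### 2.2. A CRITERION FOR THE SPECTRAL GAP

In the next theorem, $\theta_k(x)$ measures whether level $k$ is fine enough at $x$, and $\nu_k$ is a smoothing kernel. Both are used only in the analysis. Total variation distance means $\sup_B|\nu(B)-\nu'(B)|$.

**Theorem 2.2.** *Assume the hypothesis of Theorem 2.1. Suppose that there are a constant $A\ge1$, functions $\theta_k:\mathbb R^d\to[0,1]$ and Markov kernels $\nu_k$, $k\ge0$, with the following properties.*

(C1) *Each $\theta_k$ is $A/\sigma_k$-Lipschitz, and every point has a neighbourhood on which some $\theta_k$ equals 1.*

(C2) *If $k\ge1$ and $\theta_{k-1}(x)<1$, then $a_k(x)\ge1/A$.*

(C3) *On the open set $\{\theta_k>0\}$, the map $x\mapsto\nu_k(x,\cdot)$ is locally $A/\sigma_k$-Lipschitz in total variation.*

(C4) *If $\theta_k(x)>0$, and either $k=0$ or $\theta_{k-1}(x)<1$, then for every Borel set $B$,*

$$
\nu_k(x,B)\le\tfrac18+A\int_Ba_k(y)P_k(x,dy).
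$$

*Then $\operatorname{Gap}(K)\ge c\min(1,h\lambda)$, where $c>0$ depends only on $A$.*

*Proof.* Let $C$ denote constants depending only on $A$. Given a Borel function $0\le f\le1$, we shall construct a bounded, locally Lipschitz $g$ with

$$
\int\{(f-g)^2+h|\nabla g|^2\}\,d\pi\le C\,\mathcal E(f). \tag{5}
$$

Together with (1), this gives $\operatorname{Var}_\pi f\le C\{1+(h\lambda)^{-1}\}\mathcal E(f)$. The theorem follows by rescaling, since bounded functions are dense in $L^2(\pi)$.

*Step 1: extension to the ladder.* Let $F(x,k)=F_k(x)$ be the expected value of $f$ at the first visit to level 0, counting time zero, of the ladder chain started at $(x,k)$. Paths that never reach level 0 contribute zero. Then $F_0=f$ and $0\le F\le1$.

If $\mathsf L$ is the ladder kernel, then $\mathsf LF=F$ at positive levels and $\mathsf LF=Kf$ at level 0. Hence $\mathcal E(f)=\int F(F-\mathsf LF)\,d\mu$. By reversibility this reads

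$$
\mathcal E(f)=\sum_{k\ge0}2^k\int a_k\left\{\tfrac18e_k+\tfrac12a_{k+1}(F_{k+1}-F_k)^2\right\}d\pi,
$$

where

$$
e_k(x)=\int\{F_k(y)-F_k(x)\}^2a_k(y)P_k(x,dy).
$$

Let $n=n(x)$ be the least $k$ with $\theta_k(x)=1$, and put

$$
E(x)=\sum_{k\le n}2^ke_k(x)+\sum_{k<n}2^k\{F_{k+1}(x)-F_k(x)\}^2 .
$$

By (C2), $a_k(x)\ge1/A$ for all $k\le n(x)$. Therefore

$$
\int E\,d\pi\le8A^2\mathcal E(f). \tag{6}
$$

*Step 2: smoothing at one level.* We use an interquartile mean, which ignores the exceptional proposals allowed by (C4). Let $J(u)=\min\{1,(2u-\frac12)_+\}$, and define

$$
g_k(x)=\int_0^1J\big(\nu_k(x,\{F_k>s\})\big)\,ds .
$$

Then $0\le g_k\le1$, and $g_k$ is locally $2A/\sigma_k$-Lipschitz on $\{\theta_k>0\}$.

Suppose that $k\le n(x)$ and $\theta_k(x)>0$. Put $r_k=4\sqrt{Ae_k(x)}$. By (C4) and Chebyshev's inequality,

$$
\nu_k\big(x,\{y:|F_k(y)-F_k(x)|\ge r\}\big)\le\tfrac3{16},\qquad r>r_k .
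$$

For $x'$ close to $x$, the measures $\nu_k(x',\cdot)$ and $\nu_k(x,\cdot)$ differ by at most $1/16$. The integrand defining $g_k(x')$ is then 1 for $s<F_k(x)-r_k$, and 0 for $s>F_k(x)+r_k$. Applying (C3) on the remaining interval gives

$$
|g_k(x)-F_k(x)|\le r_k,\qquad|\nabla g_k(x)|\le4Ar_k/\sigma_k, \tag{7}
$$

the second inequality holding wherever the gradient exists.

*Step 3: joining the levels.* Put

$$
u_k=\prod_{j<k}(1-\theta_j^2),\qquad w_k=u_k\theta_k^2,\qquad g=\sum_kw_kg_k .
$$

By (C1), the sum is locally finite and $\sum_kw_k=1$. Each $\theta_k^2g_k$ is Lipschitz, so $g$ is bounded and locally Lipschitz.

Fix $x$ at which every $\theta_k$ is differentiable, as is every $g_k$ with $\theta_k(x)>0$. Almost every $x$ qualifies. Since $\theta_n$ has a maximum at $x$, its gradient vanishes there. Consequently $w_k(x)=0$ and $\nabla w_k(x)=0$ whenever $k>n$ or $\theta_k(x)=0$. These terms contribute nothing to $g(x)$ or $\nabla g(x)$.

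For $k\le n$, set $\gamma_k=g_k(x)$ if $\theta_k(x)>0$, and $\gamma_k=F_k(x)$ otherwise. Let

$$
T_j=\sum_{j\le k<n}|\gamma_{k+1}-\gamma_k|.
$$

Young's convolution inequality with the summable sequence $2^{-i/2}$, followed by (7), gives

$$
\sum_{j<n}2^jT_j^2\le C\sum_{k<n}2^k(\gamma_{k+1}-\gamma_k)^2\le CE(x). \tag{8}
$$

As $g(x)$ is a convex combination of $\gamma_0,\dots,\gamma_n$, we have

$$
|g(x)-f(x)|\le|\gamma_0-F_0(x)|+T_0\le C\sqrt{E(x)}.
$$

Differentiating the weights one factor at a time gives

$$
\nabla g(x)=\sum_{k\le n:\ \theta_k(x)>0}w_k\nabla g_k+2\sum_{j<n}u_j\theta_j\,(\gamma_j-\bar\gamma_j)\nabla\theta_j ,
$$

where $\bar\gamma_j=\sum_{j<k\le n}w_k\gamma_k/u_{j+1}$. This is a convex combination of $\gamma_{j+1},\dots,\gamma_n$, so $|\gamma_j-\bar\gamma_j|\le T_j$.

By (7), the first sum has norm at most $C\sqrt{E(x)/h}$. The second term has norm at most

$$
\frac{2A}{\sqrt h}\Big(\sum_{j<n}u_j^2\theta_j^2\Big)^{1/2}\Big(\sum_{j<n}2^jT_j^2\Big)^{1/2}\le C\sqrt{E(x)/h},
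$$

by (8) and $\sum_ju_j^2\theta_j^2\le\sum_jw_j=1$. Thus $(f-g)^2+h|\nabla g|^2\le CE$ almost everywhere, and (6) gives (5). □

## 3. The self-refining random walk algorithm

### 3.1. EXPONENTIAL CONVERGENCE OF $K_{\rm R}$

**Theorem 3.1.** *Suppose that $\mathcal I<\infty$.*

(a) *For every $h>0$, the kernel $K_{\rm R}$ is well defined and $\pi$-reversible, and $\operatorname{Cost}(K_{\rm R})\le1+33h\mathcal I$.*

(b) *If (2) holds, then $\operatorname{Gap}(K_{\rm R})\ge c\min(1,h\lambda)$, where $c>0$ depends only on $\delta$ and $H$.*

*Proof.* (a) We adapt a maximal function argument of Nguyen (2006). Let $\phi=\sqrt\pi$, so that $\mathcal I=4\int|\nabla\phi|^2dx$, and put

$$
\mathcal M_\xi(x)=\sup_{s>0}\frac1s\int_0^s|\xi\cdot\nabla\phi(x+r\xi)|\,dr .
$$

The one-sided Hardy–Littlewood inequality, applied on lines parallel to $\xi$, gives $\int\mathcal M_\xi^2\,dx\le4\int(\xi\cdot\nabla\phi)^2dx$. Averaging over $\xi$ gives $\mathrm E\int\mathcal M_\xi^2\,dx\le\mathcal I$.

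Let $c_0=1-e^{-1/2}$. For almost every $(x,\xi)$, the inequality $|U(x+\sqrt t\,\xi)-U(x)|>1$ implies

$$
c_0\phi(x)\le|\phi(x+\sqrt t\,\xi)-\phi(x)|\le\sqrt t\,\mathcal M_\xi(x).
$$

The integral of $t^{-2}$ over such $t$ is at most $\mathcal M_\xi(x)^2/\{c_0^2\pi(x)\}$. Hence $\int_0^\infty\varepsilon(t)t^{-2}dt\le\mathcal I/c_0^2$. Since $5/c_0^2<33$, part (a) follows from Theorem 2.1.

(b) Let $\nu_k(x,\cdot)$ be the law of $x+\sqrt{h_kS}\,\xi$, with $S$ as in (2). This kernel is $1/\sigma_k$-Lipschitz in total variation, which gives (C3). Put

$$
m_k(x)=\sup_c\,\nu_k(x,\{c\le U\le c+4\}),\qquad\theta_k=\min\{1,\ 2\delta^{-1}(m_k-1+\delta)_+\}.
$$

Then $m_k$ is $1/\sigma_k$-Lipschitz, and $m_k(x)\to1$ as $k\to\infty$ because $U$ is continuous. This gives (C1).

Now suppose that $k\ge1$ and $\theta_{k-1}(x)<1$, so that $m_{k-1}(x)<1-\delta/2$. Let $c$ be a $\delta/4$-quantile of $U$ under $\nu_{k-1}(x,\cdot)$. The sets

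$$
B_-=\{U\le c\},\qquad B_+=\{U>c+4\}
$$

then each have $\nu_{k-1}(x,\cdot)$-measure at least $\delta/4$.

Let $Q(y,\cdot)$ be the law of $z_2$ in a test at $(y,k)$. If there is no alarm, then $|U(z_2)-U(y)|\le2$, which excludes one of $B_-$ and $B_+$. So for every $y$,

$$
a_k(y)\ge\min\{Q(y,B_-),Q(y,B_+)\}. \tag{9}
$$

Translate and rescale so that $x=0$ and $h_k=1$, and let $W$ be a standard Brownian motion. Then $Q(y,\cdot)$ is the law of $y+W_T$, where $T$ is independent of $W$ and has density $\min(t,2-t)$ on $(0,2)$. The measures $\nu_{k-1}(0,\cdot)$ and $\nu_k(0,\cdot)$ are the laws of $W$ at uniform times in $(3/2,2)$ and $(3/4,1)$ respectively.

Let $B$ be either of $B_\pm$. The set

$$
\mathcal T=\{t\in(3/2,2):\mathrm P(W_t\in B)\ge\delta/8\}
$$

has length at least $\delta/16$. Hence

$$
Q(0,B)\ge\frac\delta8\int_{\mathcal T}(2-t)\,dt\ge(\delta/16)^3,
$$

and (9) gives (C2).

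We next show that the alarm probability is also bounded below at most proposed points. We use reverse hypercontractivity (Borell 1982; see Mossel *et al.* 2006 for the two-function form). If $\xi$ and $\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho I_d$, where $0\le\rho<1$, then

$$
\mathrm P(\xi\in D,\ \xi'\in D')\ge\{\mathrm P(\xi\in D)\,\mathrm P(\xi'\in D')\}^{1/(1-\rho)} . \tag{10}
$$

Put $\eta=(\delta/256)^7$ and $D=\{y:Q(y,B)<\eta\}$. Suppose that $\mathrm P(W_s\in D)\ge1/32$ for some $s\in(3/4,1)$. For $t\in\mathcal T$, the density of $T$ at $t-s$ is at least $1/2$. The correlation of $W_s$ and $W_t$ is at most $\sqrt{2/3}<5/6$. By (10),

$$
\eta\ge\mathrm E[Q(W_s,B);W_s\in D]\ge\frac12\int_{\mathcal T}\mathrm P(W_s\in D,W_t\in B)\,dt\ge\frac\delta{32}\Big(\frac\delta{256}\Big)^6>\eta,
$$

a contradiction. Hence $\nu_k(x,D)\le1/32$. Applying this to both $B_-$ and $B_+$, we find from (9) that $a_k\ge\eta$ outside a set of $\nu_k(x,\cdot)$-measure at most $1/16$. For $k=0$ this conclusion is trivial.

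Finally, suppose in addition that $\theta_k(x)>0$. Then $m_k(x)>1-\delta$. By (2), $U(y)\le U(x)+H+4$ outside a set of $\nu_k(x,\cdot)$-measure at most $\delta\le1/16$. Since

$$
P_k(x,dy)\ge\tfrac14\{1\wedge e^{U(x)-U(y)}\}\,\nu_k(x,dy),
$$

condition (C4) holds for $A\ge4e^{H+4}/\eta$. Theorem 2.2 completes the proof. □

### 3.2. EXAMPLES

#### 3.2.1. Convex, polynomial and hierarchical potentials

**Proposition 3.2.** *Condition (2) holds with $\delta=1/16$ in each of the following cases.*

(a) *$U+\frac12L|x|^2$ is convex for some $L\ge0$. One may take $H=64+16Lhd$, so that $H=64$ for convex $U$.*

(b) *$U$ is a polynomial of degree $m$. One may take $H=4\cdot64^m$.*

(c) *$U=U_0+V$, where $V$ is the sum of a bounded function and a Lipschitz function, and $U_0$ is either as in (a) or a finite sum $\sum_jp_j(x)e^{\ell_j\cdot x}$ with polynomials $p_j$. Here $H$ depends on $U$ and $h$.*

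*Proof.* Suppose that the left-hand side of (2) holds. With probability at least $7/8$ over $\xi$, at least half of the values of $S$ give $U\in[c,c+4]$. Also $|\xi|^2\le2d$ with probability at least $1/2$. So there is a vector $v$ with $|v|^2\le2hd$ such that

$$
\varphi(r)=U(x+rv)
$$

lies in $[c,c+4]$ on a closed set $D\subset[0,1]$ of length at least $1/16$.

(a) The convex function $\varphi(r)+\frac12L|v|^2r^2$ takes values in $[c,c+4+Lhd]$ at two points of $[0,1]$ at least $1/16$ apart. Extrapolating the chord through them to $r=0$ gives the bound.

(b) Remez's inequality gives $\sup_{[0,1]}|\varphi-c|\le(4/|D|)^m\sup_D|\varphi-c|$.

(c) On the segment, $|V-V(x)|\le\omega$, where $\omega$ depends only on $V$, $h$ and $d$. So $\psi(r)=U_0(x+rv)+V(x)-c$ satisfies $|\psi|\le4+\omega$ on $D$, and $\psi(0)=U(x)-c$. If $U_0$ is as in (a), argue as before.

Otherwise $\psi$ is annihilated by $\partial_r\prod_j(\partial_r-\ell_j\cdot v)^{1+\deg p_j}$, a monic operator of fixed order with bounded coefficients. The solutions of such equations with initial data of unit norm form a compact subset of $C[0,1]$, and each is a non-zero analytic function. Hence there is $\zeta>0$ such that none of them has modulus at most $\zeta$ on a set of length $1/16$. If this failed, a limit of such solutions would vanish on a set of positive length. Therefore $|\psi(0)|\le(4+\omega)/\zeta$. □

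Every log-concave density has $\lambda>0$ (see Bakry *et al.* 2008). Also $\lambda\le\mathcal I$, by the Cramér–Rao inequality. So if $U$ is convex with $\mathcal I<\infty$, or is a polynomial with $\lambda>0$, then

$$
\frac{\operatorname{Cost}(K_{\rm R})}{\operatorname{Gap}(K_{\rm R})}\le C\,\frac{\mathcal I}{\lambda}\qquad\text{for every }h\in[1/\mathcal I,\,1/\lambda]. \tag{11}
$$

The constant is universal in the first case and depends only on the degree in the second. No Lipschitz constant appears, and $h$ need not be tuned within this range.

#### 3.2.2. A Bayesian example

Roberts and Tweedie (1996a, Section 4.3.3) give a normal model with unknown mean $\vartheta$ and precision $\tau$ on which MALA is not geometrically ergodic. In terms of $v=\log\tau$, its potential is

$$
U(\vartheta,v)=e^vG(\vartheta)-bv+\tfrac12\tau_0(\vartheta-\vartheta_0)^2,\qquad G(\vartheta)=a+\tfrac12n(\vartheta-\bar y)^2,
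$$

with $a,b,\tau_0>0$. This is covered by Proposition 3.2(c).

The variable $w=v+\log G(\vartheta)$ is independent of $\vartheta$, and has the log-concave density proportional to $\exp(bw-e^w)$. The potential of $\vartheta$ is strongly convex outside a compact set. Both variables therefore satisfy Poincaré inequalities. Since $(\vartheta,w)\mapsto(\vartheta,v)$ is Lipschitz, $\lambda>0$. Moreover $|\nabla U|\le C(1+e^w+|\vartheta|)$, so $\mathcal I<\infty$.

In these coordinates $K_{\rm R}$ is thus geometrically ergodic, with finite mean cost, for every $h$.

## 4. The self-refining Langevin algorithm

### 4.1. EXPONENTIAL CONVERGENCE OF $K_{\rm L}$

**Theorem 4.1.** *Let $U$ be a polynomial of degree at most $m$, and suppose that $\lambda>0$. Then for every $h>0$ the kernel $K_{\rm L}$ is well defined and $\pi$-reversible, its cost is finite and satisfies (4), and*

$$
\operatorname{Gap}(K_{\rm L})\ge c_m\min(1,h\lambda),
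$$

*where $c_m>0$ depends only on $m$.*

*Proof.* In this proof $c$ and $C$ depend only on $m$. Every polynomial that occurs has degree at most some $n$ depending only on $m$. We use three facts about such polynomials, none of which involves the dimension. Let $R$ have density $2r$ on $(0,1)$, so that a level-$k$ step size has the law of $(\sigma_kR)^2$.

(P1) For a polynomial in one real variable with values in a normed space, three quantities are equivalent: its supremum norm on any fixed bounded interval of positive length, its $L^2$ norm under the law of $R$, and the largest norm of its coefficients. This follows from the scalar case by applying linear functionals.

(P2) For a polynomial $p$ of a standard Gaussian vector, the Hermite expansion gives $\|v\cdot\nabla p\|_2\le\sqrt n\,|v|\,\|p\|_2$. Taylor's formula then gives $\|p(\cdot+v)\|_2\le e^{\sqrt n|v|}\|p\|_2$.

(P3) For a non-zero polynomial $p$ of a random vector with a log-concave density,

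$$
\mathrm P(|p|\le u\|p\|_2)\le Cu^{1/n},\qquad u>0
$$

(Carbery and Wright 2001, Theorem 8). This applies to any collection of independent copies of $R$ and $\xi$.

*Step 1: the log acceptance ratio.* Put $G=|\nabla U|^2$ and

$$
Y(x,s,\xi)=x-\tfrac12s^2\nabla U(x)+s\xi .
$$

The log acceptance ratio $\Delta_{s^2}(x,Y)$ is the polynomial

$$
\Lambda(x,s,\xi)=U(x)-U(Y)+\tfrac12(Y-x)\cdot\{\nabla U(x)+\nabla U(Y)\}+\tfrac18s^2\{G(x)-G(Y)\}. \tag{12}
$$

Write $U_j$ and $G_j$ for the $j$th derivatives at $x$. Taylor expansion gives $\Lambda=s^3\Lambda_3+s^4\Lambda_4+O(s^5)$, where

$$
\begin{aligned}
\Lambda_3&=\tfrac1{12}U_3[\xi,\xi,\xi]-\tfrac18G_1[\xi],\\
\Lambda_4&=\tfrac1{24}U_4[\xi,\xi,\xi,\xi]-\tfrac18U_3[\nabla U,\xi,\xi]-\tfrac1{16}G_2[\xi,\xi]+\tfrac1{16}G_1[\nabla U].
\end{aligned}
$$

Since $\lambda>0$, all moments of $\pi$ are finite. Hence $\varepsilon(t)\le\mathrm E\Delta_t^2=O(t^3)$ as $t\to0$, and Theorem 2.1 applies.

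Using $G_2[v,v]=2|\nabla^2U\,v|^2+2U_3[\nabla U,v,v]$, we also obtain the identity

$$
\tfrac12(v\cdot\nabla_\xi)^2\Lambda_4-(v\cdot\nabla_x)(v\cdot\nabla_\xi)\Lambda_3=\tfrac18|\nabla^2U(x)\,v|^2 . \tag{13}
$$

This is what allows acceptance ratios to detect stiffness in any single direction.

*Step 2: two measures of its size.* Define

$$
M(x,\sigma)=\sup\{\|\Lambda(x+\sigma v,s,\xi)\|_2:\ |v|\le1,\ |s|\le\sigma\},
$$

$$
N(x,\sigma)=\big\|\Lambda\big(Y(x,\sigma R_1,\xi_1),\sigma R_2,\xi_2\big)\big\|_2 .
$$

The norms are taken over the independent random variables displayed. Thus $N(x,\sigma_k)$ is the root mean square of the second log ratio in a test at $(x,k)$. The function $M$ is non-decreasing in $\sigma$ and tends to zero with $\sigma$. We claim that

$$
M(x,2\sigma)\le CM(x,\sigma), \tag{14}
$$

$$
|M(x',\sigma)-M(x,\sigma)|\le CM(x,\sigma)\,|x'-x|/\sigma\qquad\text{if }|x'-x|\le\sigma, \tag{15}
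$$

$$
\sigma^4\|\nabla^2U(x)\|_{\rm op}^2\le CM(x,\sigma), \tag{16}
$$

$$
M(x,\sigma)\le CN(x,\sigma). \tag{17}
$$

Applying (P1) in each variable of $(r,s)\mapsto\Lambda(x+r\sigma v,s\sigma,\xi)$ gives (14). It also shows that $\|\Lambda_4\|_2$ and $\|v\cdot\nabla_x\Lambda_3\|_2$ are at most $CM(x,\sigma)/\sigma^4$ for $|v|\le1$. With (P2) and (13), this gives (16).

For (15), let $u$ be a unit vector and $|s|\le\sigma$. The polynomial $r\mapsto\Lambda(x+\sigma v+r\sigma u,s,\xi)$ has norm at most $M(x,2\sigma)$ on $[-1,1]$. By (P1) and (14), its derivative there has norm at most $CM(x,\sigma)$, as required.

For (17), two applications of (P1) give

$$
\|\Lambda(Y(x,s_1,\xi_1),s,\xi_2)\|_2\le CN(x,\sigma),\qquad|s_1|,|s|\le\sigma .
$$

Suppose that $\sigma/2\le s_1\le\sigma$ and $|v|\le1$. Adding $\sigma v$ to $Y(x,s_1,\xi_1)$ amounts to shifting $\xi_1$ by a vector of length at most 2. So (P2) gives

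$$
\|\Lambda(Y(x,s_1,\xi_1)+\sigma v,s,\xi_2)\|_2\le CN(x,\sigma).
$$

The expression inside this norm is a polynomial in $s_1$. By (P1) the bound extends, with a larger constant, to $s_1=0$. This is (17).

*Step 3: verification of the criterion.* Let $\nu_k(x,\cdot)$ be the law of the level-$k$ proposal $Y_k=Y(x,\sigma_kR,\xi)$. For a large constant $b$, to be chosen in terms of $m$, put

$$
\theta_k(x)=\min\{1,\ (2-M(x,\sigma_k)/b)_+\}.
$$

Condition (C1) follows from (15) and the fact that $M(x,\sigma_k)\to0$.

On $\{\theta_k>0\}$ we have $M(x,\sigma_k)<2b$. By (16), the proposal mean is locally $(1+C\sqrt b)$-Lipschitz there, for every step $t\le h_k$. The total variation distance between $N(z,tI_d)$ and $N(z',tI_d)$ is at most $|z-z'|/\sqrt t$, and $\mathrm E R^{-1}=2$. This gives (C3).

By (P3), there is $N_0$ depending only on $m$ such that, for all $y$ and $k\ge1$,

$$
N(y,\sigma_k)\ge N_0\quad\Longrightarrow\quad a_k(y)\ge\tfrac12 . \tag{18}
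$$

Suppose that $k\ge1$ and $\theta_{k-1}(x)<1$. Then $M(x,\sigma_{k-1})>b$, so (14) and (17) give $N(x,\sigma_k)\ge cb$. For large $b$, condition (C2) follows from (18).

Under the same supposition, $N(Y_k,\sigma_k)^2$ is a non-negative polynomial in $(R,\xi)$ of bounded degree. Its value at $R=0$ is $N(x,\sigma_k)^2$, so by (P1) its $L^2$ norm is at least $cb^2$. By (P3) it exceeds $N_0^2$ with probability at least $15/16$, once $b$ is large enough. Fix such a $b$. Then

$$
\mathrm P\{a_k(Y_k)\ge\tfrac12\}\ge\tfrac{15}{16},
$$

and this holds trivially for $k=0$.

If also $\theta_k(x)>0$, then $\|\Lambda(x,\sigma_kR,\xi)\|_2\le2b$. So with probability at least $15/16$, the proposal has acceptance probability at least $e^{-8b}$. Hence (C4) holds for $A\ge2e^{8b}$, and Theorem 2.2 applies. □

### 4.2. POLYNOMIAL MODELS

#### 4.2.1. Sparse models in high dimensions

**Theorem 4.2.** *Let $U$ be a sum of monomials of degree at most $m$. Suppose that, for some $B\ge1$, all coefficients have modulus at most $B$, each variable occurs in at most $B$ monomials, each coordinate has $\pi$-mean of modulus at most $B$, and $\lambda\ge1/B$. Then for every $h>0$,*

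$$
\operatorname{Gap}(K_{\rm L})\ge c\min(1,h),\qquad\operatorname{Cost}(K_{\rm L})\le1+Chd^{1/3},
$$

*where $c$ and $C$ depend only on $m$ and $B$. In particular, $\operatorname{Cost}(K_{\rm L})/\operatorname{Gap}(K_{\rm L})=O(d^{1/3})$ for every $h\in[d^{-1/3},1]$.*

*Proof.* The gap bound follows from Theorem 4.1.

By (12) and sparsity, each partial derivative of $\Lambda$ in $x_i$ or $\xi_i$ is a polynomial in $s$ and a bounded number of coordinates. Its degree and coefficients are bounded in terms of $m$ and $B$, and it is divisible by $s^3$. The Poincaré inequality and the bound on the means control all the coordinate moments involved. So the Poincaré inequality for $\pi\otimes N(0,I_d)$ gives

$$
\operatorname{Var}\Delta_t\le C_1dt^3,\qquad t\le1,
$$

where we may take $C_1\ge1$.

We next bound the mean, for those $t$ with $C_1dt^3\le1/32$. It is continuous in $t$ and tends to zero with $t$. It is non-positive, because $\mathrm Ee^{\Delta_t}=1$.

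Suppose that it equalled $-1/2$. Chebyshev's inequality would give

$$
\mathrm P(-\tfrac34\le\Delta_t\le-\tfrac14)\ge\tfrac12,\qquad\mathrm P(\Delta_t\ge\tfrac14)\le\tfrac1{18}.
$$

By (3), the first inequality implies $\mathrm P(\Delta_t\ge\frac14)\ge\frac12e^{-3/4}$, which contradicts the second. So the mean stays in $(-1/2,0]$, and $\varepsilon(t)\le4\operatorname{Var}\Delta_t$ on this range.

It follows that $\varepsilon(t)\le\min(1,32C_1dt^3)$ for all $t>0$. Substituting in (4) gives the cost bound. □

The theorem covers products of a fixed one-dimensional polynomial target, convex or not. It also covers the lattice models

$$
U(x)=\sum_i(x_i^4+x_i^2)+\sum_{i\sim j}(x_i-x_j)^2
$$

on graphs of bounded degree, where $\lambda\ge2$ by uniform convexity and the means vanish by symmetry. For these models MALA has no spectral gap at any step size (Roberts and Tweedie 1996a, Section 4.3.2). The self-refining version has one, at the $d^{1/3}$ cost suggested by optimal scaling, and it achieves this with $h=1$ in every dimension.

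#### 4.2.2. A narrowing ridge

Consider the degenerate example $U(x_1,x_2)=x_1^2+x_1^2x_2^4+x_2^2$ of Roberts and Tweedie (1996a, Section 2.3.2). Since $x\cdot\nabla U(x)\ge2|x|^2$, we have $\lambda>0$ (Bakry *et al.* 2008).

Fix any step size and let $r\to\infty$. From $(0,r)$, a Gaussian proposal with zero or bounded drift increases $U$ by an amount of order $r^4$. From $(r,r)$, the Langevin proposal increases it by an amount of order $r^{30}$. In each case the ratio of proposal densities is at most $e^{|\xi|^2/2}$, so the acceptance probability tends to zero.

By the rejection criterion of Roberts and Tweedie (1996b), the random walk algorithm, MALA and truncated MALA therefore all fail to be geometrically ergodic. Both $K_{\rm R}$ and $K_{\rm L}$ are geometrically ergodic, with finite mean cost, for every $h$.

## 5. Non-exponential convergence caused by hidden spikes

It might seem that a random cost per iteration makes geometric ergodicity easy to obtain for all targets. We show that this is not so.

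A *black-box sampler* is any measurable randomized procedure of the following kind. Given the current state, it queries an unnormalized smooth positive density $\rho$ at adaptively chosen points. It receives the value and all derivatives of $\rho$ at each point, and finally outputs the next state.

We say that the sampler *succeeds* on $\rho$ if it preserves $\pi\propto\rho$, its mean number of queries in an iteration started from $\pi$ is finite, and its chain is geometrically ergodic from almost every starting point. Reversibility is not required.

**Theorem 5.1.** *For every black-box sampler on $\mathbb R^3$ there is a smooth positive density, with $\lambda>0$ and $\mathcal I<\infty$, on which it does not succeed.*

*Proof.* Let $\rho_0(x)=\exp(-\sqrt{1+|x|^2})$ and $Q_j=(j,j+1)\times(0,1)^2$. Fix a smooth function $0\le\varphi\le1$, not identically zero, supported in the open unit ball. Given closed balls $B_j\subset Q_j$ with centres $z_j$ and radii $r_j$, define

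$$
\rho_n(x)=\rho_0(x)\Big\{1+\sum_{1\le j\le n}r_j^{-1/2}\varphi\Big(\frac{x-z_j}{r_j}\Big)\Big\}^2,\qquad n\le\infty .
$$

We first check that all these densities are admissible. They are smooth and positive, and $\rho_0$ varies by a bounded factor on each cube. The $j$th spike contributes at most $C\int_{Q_j}\rho_0$ to both $\int\rho_n$ and $\int|\nabla\sqrt{\rho_n}|^2$. So $\rho_n$ is integrable and has $\mathcal I<\infty$.

The Hölder and Sobolev inequalities on $Q_j$ give

$$
\int_{B_j}g^2\le|B_j|^{2/3}\|g\|_{L^6(Q_j)}^2\le Cr_j^2\int_{Q_j}(g^2+|\nabla g|^2).
$$

Since $\rho_n\le4\rho_0/r_j$ on $B_j$, it follows that $\int g^2\rho_n\le C\int(g^2+|\nabla g|^2)\rho_0$. Centre $g$ under $\rho_0$, apply the Poincaré inequality for this log-concave density, and use $\rho_0\le\rho_n$. This shows that $\rho_n$ has $\lambda>0$.

Suppose that the sampler succeeds on all these densities. For finite $n$, run one iteration with target $\rho_n$ from $x$, and count the queried and output points that lie in a set $D$. Let $\kappa_n(D)$ be the mean of this count, integrated against $\rho_n(x)\,dx$. Then $\kappa_n$ is a finite measure.

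We choose the balls inductively. For small $r$, the cube $Q_j$ contains at least $cr^{-3}$ disjoint closed balls of radius $r$. One of them has $(\kappa_0+\dots+\kappa_{j-1})$-measure at most $C_jr^3$. A spike placed on it has mass at least $c_jr^2$, where $C_j$ and $c_j>0$ do not depend on $r$. We can therefore choose $B_j$, with $r_j$ decreasing to zero, so that

$$
\sum_{i<j}\kappa_i(B_j)\le r_j^{1/2}\int_{B_j}\rho_j,\qquad\int_{B_j}\rho_j\ge r_j^3 . \tag{19}
$$

Let $P$ be the kernel of the sampler for $\pi\propto\rho_\infty$, and put $D_n=\bigcup_{j\ge n}B_j$. The densities $\rho_\infty$ and $\rho_{n-1}$ agree on the open complement of $D_n$. Runs with the same starting point and the same random input therefore coincide until a query falls in $D_n$. By (19),

$$
\int_{D_n^c}\rho_\infty(x)P(x,D_n)\,dx\le\kappa_{n-1}(D_n)\le r_n^{1/2}\int_{D_n}\rho_\infty .
$$

In stationarity, the flow out of $D_n$ equals the flow into it. Taking $T_n=\lfloor r_n^{-1/2}/2\rfloor$ and using a union bound, we find that the stationary chain satisfies

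$$
\mathrm P(X_0\in D_n,\ X_{T_n}\in D_n)\ge\tfrac12\pi(D_n).
$$

Geometric ergodicity implies that $\int\|P^T(x,\cdot)-\pi\|\,\pi(dx)\le C\gamma^T$ for some $\gamma<1$ (Nummelin and Tuominen 1982). Hence

$$
\tfrac12\pi(D_n)\le\pi(D_n)^2+C\gamma^{T_n}.
$$

This is impossible for large $n$, because $\pi(D_n)\to0$, while $\pi(D_n)\ge cr_n^3$ by (19). □

## 6. Concluding remarks

Light tails and narrow ridges need not prevent an exact algorithm from converging at the rate of the Langevin diffusion. For the targets of Theorems 3.1 and 4.1, it is enough to spend more time at smaller step sizes wherever the acceptance ratios call for it. The regions that need this are paid for only in proportion to their probability. Theorem 5.1 exhibits a different obstruction, namely mass that cannot be detected by evaluating the density nearby, and no black-box sampler overcomes it in general.

The results have three limitations. The cost of a single iteration is unbounded, and our bounds concern its mean in stationarity. They extend, with an extra factor $w$, to initial laws bounded by $w\pi$, but say nothing about a start far out in the tails. Secondly, the constants in the gap bounds are very small, and we make no claim about practical performance. Finally, the Langevin version is proved to keep the gap only for polynomial potentials. It would be valuable to find a condition for it as simple and general as (2).
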